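# The Reachable Set of Linear Controllers on Masked Transformers and the Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cheng and Li proved that binary and full-precision linear controllers approximate the same maps in the continuous-depth idealisation of a frozen transformer. We determine which maps these are, for every attention mask. We allow unrestricted gain and per-token biases, and assume hidden dimension at least three and smooth bounded blocks satisfying a generic mixing condition. A smooth invertible target that respects the mask and has bounded blockwise log-Jacobians is then uniformly approximable exactly when these log-Jacobians satisfy a family of Hamiltonian inequalities. Binary rank-one controllers suffice. Under full attention the inequalities collapse to one, whereas under causal attention they are governed by a Bellman recursion. For normalised causal blocks and targets on $d$ tokens, we prove that the worst-case minimal depth horizon is exactly $2^d-1$. In the extremal example, an arbitrarily weak backward connection reduces this horizon to $2d/(d+1)$.

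**Keywords:** Low-Rank Adaptation · Optimal Control · Reachable Sets

## 1 Introduction

Parameter-efficient fine-tuning keeps a pre-trained transformer frozen and trains small additional layers [6, 11]. Zhang, Cheng and Li [16] regard a linear adapter as a control acting on the frozen dynamics. Their Theorem 2 shows that, in continuous depth, binary controls approximate every flow map produced by full-precision controls.

That theorem compares two sets of maps without identifying either. It therefore leaves open how far the result can be improved. Could linear controllers of higher rank or larger gain reproduce an update of the frozen weights? How much depth does a given target require?

We answer these questions for the control system of [16], with piecewise constant frozen weights and under the assumptions of Section 3.2. The answer depends strongly on the attention mask. The controller has only $h^2$ multiplicative parameters at each depth, shared by all $d$ tokens. Even so, it can use the frozen block to rearrange the state almost instantly, provided that it respects the mask and preserves certain volumes. Changing those volumes takes time. Under a causal mask, an early token must also be positioned without knowledge of the later tokens that depend on it, and this can be exponentially expensive.

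Our contributions are the following. (1) We give a necessary and sufficient condition for reachability under an arbitrary mask, and show that binary rank-one controllers attain it (Section 3). (2) We prove matching upper and lower bounds of $2^d-1$ on the worst-case horizon for normalised causal blocks (Section 4). The lower bound holds for linear controllers of every rank, precision and gain. (3) For non-affine targets that need no volume change, we show that the gain required at horizon $T\to0$ and fixed small accuracy has order $T^{-1}\log T^{-1}$ (Section 5).

## 2 Related Works

**Expressivity of Adapters:** Zeng and Lee [15] bound the rank that LoRA needs to reproduce a target network when the adapters modify weights inside the blocks. We study the parallel linear adapters of [16], which cannot modify those weights. Soltanalian [14] studies how depth replaces precision for a given low-bit dictionary. Our lower bounds persist at infinite precision.

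**Approximation by Flows:** The closest earlier results concern affine fields combined with one nonlinear field of either sign. Duan and Cai [9] and Cai and Duan [5] give sufficient conditions for approximating diffeomorphisms when time is unrestricted. Volume preservation appears as an obstruction in [5, Example 2.7] and in [7]. Cheng, Li, Lin and Shen [8] identify minimal time for symmetric bounded control families with a geodesic distance, and evaluate it for one-dimensional ReLU networks. Here the horizon is fixed, the drift cannot be reversed, and the multiplicative control is shared between tokens. We obtain an exact criterion in this setting, together with its sharp dependence on sequence length.

**Geometric Control:** We enlarge the available motions by conjugation, splitting and limits, as in [5]. Related controllability problems for diffeomorphisms are treated in [1, 4]. The reduction of divergence-free fields to shears goes back to Andersén [2] and Feng and Shang [10], and triangular maps with prescribed Jacobian go back to Knothe [12]. Our Bellman recursion is analogous to dynamic programming in causal optimal transport [3].

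## 3 A Reachability Criterion for Masked Transformers

### 3.1 Dynamics of Controlled Systems with Masks

The state $x\in E=\mathbb R^{d\times h}$ has tokens $x_1,\dots,x_d$ as rows, and we call its columns *channels*. Throughout, $h\ge3$. Following [16], we consider

$$\dot x=r_t(x)+xA_t+B_t,\qquad A_t\in\mathbb R^{h\times h},\quad B_t\in\mathbb R^{d\times h}.\tag{1}$$

The frozen blocks $r^1,\dots,r^N$ act in turn for times $\tau_1,\dots,\tau_N>0$, and $T=\sum_k\tau_k$ is the *horizon*. Controls are bounded and measurable, with no bound fixed in advance, since the gain in [16] is trainable. A control is *binary of rank one* with gain $c$ if it is piecewise constant, $A_t=c\,u_t{u_t'}^{\top}$ with $u_t,u_t'\in\{\pm1\}^h$, and $B_t\in\{\pm c\}^{d\times h}$.

Write $j\preceq i$ if $j=i$ or information can pass from token $j$ to token $i$ along a path in the attention mask. Tokens that can reach each other form a *class*. Full attention has one class. Causal attention has the classes $\{1\}\prec\dots\prec\{d\}$.

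For a class $\alpha$, let $x_\alpha\in E_\alpha$ collect its tokens, and define $x_{\preceq\alpha}$ and $x_{\prec\alpha}$ likewise. A map $y$ from a subset of $E$ to $E$ is *adapted* if each $y_\alpha(x)$ depends only on $x_{\preceq\alpha}$. Adapted maps are closed under composition, and their Jacobians are block triangular. For an adapted map $\psi$ and an adapted vector field $X$, put

$$\ell[\psi]=\big(\log\det\partial_{x_\alpha}\psi_\alpha\big)_\alpha,\qquad \operatorname{Div}X=\big(\operatorname{tr}\partial_{x_\alpha}X_\alpha\big)_\alpha .$$

Set $f^k=\operatorname{Div}r^k$ and $\mathbf d=(|\alpha|)_\alpha$.

A *target* is a smooth adapted diffeomorphism $\psi$ of $E$ whose diagonal Jacobian blocks have positive determinants and for which $\ell[\psi]$ is bounded. Its inverse is adapted, because matrix inversion preserves the block pattern. Fix $K=[-R,R]^{d\times h}$ with $R>0$. We call $\psi$ *reachable* if it is a uniform limit on $K$ of time-$T$ flow maps of (1).

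### 3.2 Assumptions on the Frozen Blocks

**Assumption 1.** Each $r^k$ is smooth, adapted and bounded, and has bounded derivative.

For $x\in E$, a row vector $v\in\mathbb R^h$ and a column vector $\xi\in\mathbb R^h$, let $J(x,v,\xi)$ be the derivative at $y=0$ of the map $y\mapsto r(x+yv)\xi$ from $\mathbb R^d$ to $\mathbb R^d$. This matrix records how tokens influence one another between two channel directions.

**Assumption 2 (Mixing).** For each block $r=r^k$, the products of one or more matrices $J(x,v,\xi)$ with $v\xi=0$ span

$$\mathcal A=\{J\in\mathbb R^{d\times d}:J_{ij}=0\text{ unless }j\preceq i\}.$$

**Proposition 1.** *Fix a mask in which every token attends to itself. Let $r(x)=\mathrm{Att}(\mathrm{LN}(x))+\mathrm{MLP}(\mathrm{LN}(x))$, with masked softmax attention, GELU activation and a positive stabiliser in LayerNorm. Then Assumption 1 holds for all weights, and Assumption 2 holds outside a Lebesgue-null set of weights.*

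The proof is in Appendix B.

### 3.3 Reachability through Hamiltonian Maximization

**TL;DR:** The controller can park tokens wherever the frozen block changes volume most favourably, but each token's position may depend only on what that token can see.

Let $S\subset K$ be finite, and assign to each $x\in S$ a vector $w(x)$ with one entry per class. Call $w$ *balanced* if $\sum_{x\in S}\langle w(x),\mathbf d\rangle=0$. Define the maximized Hamiltonian

$$H_k(w)=\sup_{y:S\to E\ \text{adapted}}\ \sum_{x\in S}\big\langle w(x),f^k(y(x))\big\rangle .\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent for a target $\psi$:*

*(a) $\psi$ is reachable;*

*(b) $\psi$ is reachable using binary rank-one controls, with gain depending on the accuracy;*

*(c) for every finite $S\subset K$ and every balanced $w$,*

$$\sum_{x\in S}\langle w(x),\ell[\psi](x)\rangle\le\sum_{k=1}^N\tau_kH_k(w).\tag{3}$$

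*The implication (a) ⇒ (c) needs only Assumption 1.*

The proof is in Appendix A. The starting point is Liouville's formula. With $f_t=\operatorname{Div}r_t$, the flow $\varphi_t$ of (1) satisfies

$$\ell[\varphi_T](x)=\mathbf d\int_0^T\operatorname{tr}A_t\,dt+\int_0^Tf_t(\varphi_t(x))\,dt.\tag{4}$$

Balanced weights cancel the first term, and $\varphi_t$ is a competitor in (2). It remains to show that (3) survives uniform limits, which need not preserve Jacobians, and that no other obstruction exists.

We will also use the primal form of (3). Let $C_k(S)$ be the convex hull of the functions $f^k\circ y$, over adapted $y:S\to E$. Its support function is $H_k$. By separation in finite dimensions, (3) holds for all balanced $w$ on $S$ exactly when

$$\ell[\psi]\big|_S\in\operatorname{cl}\Big(\mathbb R\mathbf d+\sum_k\tau_kC_k(S)\Big).\tag{5}$$

### 3.4 Full Attention and Weight Updates

With one class, every map is adapted. For balanced $w$ this gives $H_k(w)=\frac12\|w\|_1\operatorname{osc}_Ef^k$, where $\operatorname{osc}=\sup-\inf$. The criterion reduces to a single inequality.

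**Corollary 1.** *Under Assumptions 1 and 2 with one class, a target is reachable if and only if*

$$\operatorname{osc}_K\log\det D\psi\le\sum_k\tau_k\operatorname{osc}_E\operatorname{div}r^k .$$

In particular, Theorem 2 of [16] does not extend from linear controls to weight updates. Take one block with nonconstant divergence and replace $r$ by $(1+\delta)r$, for any $\delta>0$. For the blocks of Proposition 1, this rescales the output layers. Choose $K$ with $(1+\delta)\operatorname{osc}_K\operatorname{div}r>\operatorname{osc}_E\operatorname{div}r$. The new flow has log-Jacobian $(1+\delta)T\operatorname{div}r+O(T^2)$ on $K$, so it is unreachable for all small $T$.

## 4 The Price of Causality

In this section the mask is causal and there is one block $r$. We write $f=\operatorname{Div}r$, $\ell=\ell[\psi]$, and drop the index $k$.

### 4.1 A Bellman Recursion

The prefixes of the points in $S$ form a tree. For a prefix $p$ of length $i$, let $w_p$ be the sum of $w_i(x)$ over the points $x$ extending $p$. An adapted map chooses one token position at each node. Hence

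$$V_p(y_{<i})=\sup_{y_i}\Big\{w_pf_i(y_{\le i})+\sum_{p'\text{ child of }p}V_{p'}(y_{\le i})\Big\},\qquad H(w)=\sum_{|p|=1}V_p .$$

The position of an early token thus serves two purposes. It changes that token's own volume, and it determines the rates available to later tokens.

### 4.2 Upper Bound on the Horizon

**Theorem 2.** *Let $r$ satisfy Assumptions 1 and 2 for the causal mask, with $|f_i|\le1$. Suppose that for some $\kappa\in(0,1]$ and every $i$ there is a prefix $p^i$ of length $i-1$ such that $f_i(p^i,\cdot)$ takes both values $\pm\kappa$. Then every target with $|\ell_i|\le\Lambda$ on $K$ for all $i$ is reachable whenever*

$$T\ge\big((1+1/\kappa)^d-1\big)\Lambda .$$

*Proof.* For any fixed prefix, the divergence theorem and the boundedness of $r$ show that the mean of $f_i$ over a ball of radius $\rho$ is $O(1/\rho)$. So token $i$ can be placed where $|f_i|$ is arbitrarily small. Call such a token *idle*.

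We verify (5) on a finite set $S$. For $i=d,\dots,1$, define

$$s_i=\kappa^{-1}\Big(\Lambda+\sum_{j>i}s_j\Big).$$

Construct an adapted map $y^i$ as follows. Its first $i-1$ tokens equal $p^i$. Its $i$-th token solves

$$s_if_i\big(p^i,y^i_i(x)\big)=\ell_i(x)-\sum_{j>i}s_jf_i(p^j_{\le i}).$$

The right side depends only on $x_{\le i}$ and has modulus at most $\kappa s_i$, so the intermediate value theorem provides a solution. Choose the later tokens successively to be idle.

Then $\sum_is_i\,f\circ y^i$ is arbitrarily close to $\ell$ on $S$, and $\sum_is_i=((1+1/\kappa)^d-1)\Lambda$. Assign any remaining time to a map that makes all tokens idle. This proves (5). ∎

We call the case $\kappa=\Lambda=1$ *normalised*. In it, each token considered alone can attain every required rate, yet the bound is $2^d-1$.

### 4.3 A Matching Lower Bound

Let $d\ge2$ and $K=[-\pi,\pi]^{d\times h}$. Define a causal block acting on the first channel by

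$$r_i(x)=\sin x_{i1}\prod_{j<i}\frac{1+\cos x_{j1}}2\;e_1^\top.\tag{6}$$

Let $\psi$ be the token-wise map that replaces each $x_{i1}$ by $\int_0^{x_{i1}}e^{\cos s}\,ds$ and fixes the other entries. Let $r^\varepsilon$ be obtained from $r$ by adding $\varepsilon\sin x_{d1}$ to the second channel of the first token.

**Theorem 3.** *(i) The pair $(r,\psi)$ satisfies the hypotheses of Theorem 2 with $\kappa=\Lambda=1$. The target $\psi$ is reachable if and only if $T\ge2^d-1$.*

*(ii) For every $\varepsilon\ne0$, the block $r^\varepsilon$ satisfies Assumptions 1 and 2 with one class. With this block, $\psi$ is reachable if and only if $T\ge2d/(d+1)$.*

*Proof.* (i) Put $\Pi_i=\prod_{j<i}(1+\cos x_{j1})/2\in[0,1]$, so that $\Pi_1=1$. Then

$$\ell_i=\cos x_{i1},\qquad f_i=\Pi_i\cos x_{i1}=2\Pi_{i+1}-\Pi_i .$$

Assumption 1 is clear, and the normalisation holds with $p^i=0$.

For mixing, take $v=(e_1-e_3)^\top$ and $\xi=e_1+e_3$. Then $J$ is the Jacobian of the first channel of (6) with respect to the first channel of $x$. When that channel equals $\pi e_k$, we get $J=\operatorname{diag}(1,\dots,1,-1,0,\dots,0)$, with $-1$ in position $k$. These matrices span the diagonal matrices. When all entries of the channel equal $\pi/2$, every entry of $J$ below the diagonal is nonzero. Multiplying on both sides by diagonal matrix units gives all of $\mathcal A$. Theorem 2 now gives reachability for $T\ge2^d-1$.

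For the converse, let $x^-$ have every entry of its first channel equal to $\pi$. Obtain $x^+$ from it by setting $x_{d1}=0$. On $S=\{x^-,x^+\}$, take the nonzero weights

$$w_i(x^-)=-2^{i-1}\ \ (i<d),\qquad w_d(x^-)=-\tfrac12,\qquad w_d(x^+)=2^{d-1}-\tfrac12 .$$

They are balanced, and the left side of (3) equals $2^d-1$.

An adapted $y$ has the same first $d-1$ tokens at $x^-$ and $x^+$. Evaluating $\Pi_i$ at these tokens, their contribution to (2) telescopes:

$$\sum_{i<d}\big(2^{i-1}\Pi_i-2^i\Pi_{i+1}\big)=1-2^{d-1}\Pi_d .$$

The last token contributes at most $2^{d-1}\Pi_d$. Thus $H(w)\le1$, and (3) forces $T\ge2^d-1$.

(ii) The previous choice of $v,\xi$ still generates all lower triangular matrices. The choice $v=e_1^\top$, $\xi=e_2$ gives $\varepsilon\cos(x_{d1})E_{1d}$, where $E_{ij}$ denotes a matrix unit. Since $E_{i1}E_{1d}E_{dj}=E_{ij}$, mixing holds with one class.

The added term does not change the divergence, which is

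$$\sum_if_i=-1+\Pi_2+\dots+\Pi_d+2\Pi_{d+1}.$$

Its range is $[-1,d]$. As $\operatorname{osc}_K\log\det D\psi=2d$, Corollary 1 completes the proof. ∎

Comparing oscillations token by token in (4) would give only $T\ge1$ in part (i). The exponential cost arises because a token can enable its successors only by expanding itself. That expansion must be undone, which requires help from its own predecessors.

## 5 The Gain of Binary Controllers

If $\ell[\psi]$ is a constant multiple of $\mathbf d$, the left side of (3) vanishes. For these targets we can determine the gain needed at short horizons.

**Theorem 4.** *Let one block satisfy Assumptions 1 and 2. Let $\psi$ be a target with $\ell[\psi]\equiv\beta\mathbf d$, at distance $\Delta>0$ from the affine maps in $C(K)$, and fix $\varepsilon\in(0,\Delta)$. The infimum of the gains of binary rank-one controls achieving error below $\varepsilon$ is $\Theta(T^{-1}\log T^{-1})$ as $T\to0$. The lower bound also holds for full-precision controls in a hypercube.*

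*Proof.* Suppose the entries of $A_t$ are bounded by $c$. By variation of constants, the flow map differs from an affine map by at most $T\|r\|_\infty e^{hcT}$. Therefore

$$c\ge\frac1{hT}\log\frac{\Delta-\varepsilon}{T\|r\|_\infty}.$$

For the upper bound, compose $\psi$ with a dilation to make $\beta=0$. Lemmas 6 and 1 below give a control with entries $O(T^{-1}\log T^{-1})$. Lemma 7 makes it binary of rank one at the cost of a factor $h^2$. ∎

## 6 Conclusion

For smooth bounded mixing blocks, the reachable targets of (1) are exactly those satisfying (3). Binary rank-one controllers attain all of them, so further rank or precision cannot enlarge the set. Under a causal mask, the worst-case normalised horizon is $2^d-1$.

These results concern continuous depth, unrestricted gain, and uniform approximation of the whole state map on a cube. They give no lower bound for fitting a finite training set. The extremal block (6) is built from multiplicative gates, and we do not prove that a standard softmax block has the same exponential cost. Biases shared between tokens impose additional symmetry and are not covered.

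## Appendix A: Proof of Theorem 1

Limits of maps on $E$ are locally uniform. Such limits commute with composition of continuous maps. Diagonal blocks of adapted Jacobians multiply, so

$$\ell[\psi\circ\phi]=\ell[\psi]\circ\phi+\ell[\phi],\qquad \partial_t\ell[\Theta_t]=(\operatorname{Div}X_t)\circ\Theta_t,\tag{7}$$

where $X_t=\partial_t\Theta_t\circ\Theta_t^{-1}$ is the velocity of a family of targets $\Theta_t$. The second identity gives (4).

A *shear field* is $W(x)=\phi(x_{\preceq\alpha})\,\omega$, where $\omega\in E_\alpha$ and $\phi$ is smooth and constant along $\omega$. Its flow is $x\mapsto x+tW(x)$, which we call a *shear*. Let $\Gamma$ be the group generated by shears and the dilations $x\mapsto e^sx$. Every $g\in\Gamma$ is a target with constant $\ell[g]$.

Let $\mathcal L$ be the group of adapted linear maps whose diagonal blocks have determinant one. By Gaussian elimination, $\mathcal L$ is generated by the elementary maps adding a multiple of entry $(j,a)$ to a different entry $(i,b)$, with $j\preceq i$. In particular, $\mathcal L\subset\Gamma$.

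### A.1 Necessity

Let flow maps $\varphi^m$ converge to $\psi$ uniformly on $K$. Scaling $S$ slightly towards the origin does not change $H_k$, so by continuity we may assume that $S$ is interior to $K$. Fix $\rho>0$ small enough that the product of the balls $B(x_\alpha,\rho)$ lies in $K$ for every $x\in S$.

Fix $x\in S$, a class $\alpha$, and a point $z_{\prec\alpha}$ whose blocks are within $\rho$ of those of $x$. On $B=B(x_\alpha,\rho)$, the maps $\varphi^m_\alpha(z_{\prec\alpha},\cdot)$ and $\psi_\alpha(z_{\prec\alpha},\cdot)$ are orientation-preserving embeddings at distance at most $\varepsilon_m\to0$. By homotopy invariance of degree, their images coincide outside the closed $\varepsilon_m$-neighbourhood of $\psi_\alpha(z_{\prec\alpha},\partial B)$. The volume of this neighbourhood tends to zero uniformly in $z_{\prec\alpha}$.

Hence the means of $e^{\ell_\alpha[\varphi^m]}$ and $e^{\ell_\alpha[\psi]}$ over $B$ differ by $o(1)$. The mean value theorem gives $z_\alpha\in B$ with

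$$\ell_\alpha[\varphi^m](z_{\prec\alpha},z_\alpha)=\ell_\alpha[\psi](x)+O(\rho)+o(1).$$

Make these choices from the lowest classes upward, once for each distinct $x_{\preceq\alpha}$. This defines an adapted map $z^m:S\to K$.

Every intermediate flow composed with $z^m$ is adapted. Thus (4) gives, for balanced $w$,

$$\sum_{x\in S}\langle w(x),\ell[\varphi^m](z^m(x))\rangle\le\sum_k\tau_kH_k(w).$$

Letting $m\to\infty$ and then $\rho\to0$ proves (3).

### A.2 Motions That Take Arbitrarily Little Time

Fix a block $r$. Let $\mathcal G$ consist of the continuous maps $g:E\to E$ with the following property. For every compact set and accuracy there is $C$ such that, for all small $\tau$, a control with entries at most $C\tau^{-1}\log\tau^{-1}$ has a time-$\tau$ flow approximating $g$ to that accuracy on that set. The set $\mathcal G$ is closed under limits. It is also closed under composition, by splitting the time in half.

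**Lemma 1.** *Under Assumptions 1 and 2, $\Gamma\subset\mathcal G$.*

*Proof.* **Step 1: shared affine maps.** The constant control $(A/\tau,B/\tau)$ has a time-$\tau$ flow converging to the time-one flow of $xA+B$. Hence $\mathcal G$ contains all maps $x\mapsto xP+x_0$ with $\det P>0$.

**Step 2: channel shears.** For $F:\mathbb R^d\to\mathbb R^d$ and channels $a\ne b$, put

$$S_{ab}[F](x)=x+F(xe_a)e_b^\top.$$

Let $\mathcal F$ be the set of continuous $F$ such that $S_{ab}[sF]\in\mathcal G$ for all $a\ne b$ and $s\in\mathbb R$. It is a closed vector space containing the constants. We claim that it contains $F(y)=r(x_0+yv)\xi$ whenever $v\xi=0$.

We may assume $v,\xi\ne0$. Since $h\ge3$, there is $P$ with $\det P>0$, first row $v$, and $P\xi=e_2$. For $\tau<1$, choose $\mu>0$ with $2(e^{\mu\tau/2}-1)/\mu=1$. As $\tau\to0$ we have $\mu\to\infty$, and eventually $\mu\le4\tau^{-1}\log\tau^{-1}$. Put

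$$\gamma(t)=e^{-\mu\min(t,\tau-t)},\qquad D(t)=\operatorname{diag}(1,\gamma,\sqrt\gamma,\dots,\sqrt\gamma).$$

Use the control $A_t=P^{-1}D^{-1}\dot DP$, $B_t=-x_0A_t$, whose entries are $O(\mu)$. In the variables $x=x_0+zDP$ and $u=\int_0^t\gamma^{-1}\in[0,1]$, equation (1) becomes

$$\frac{dz}{du}=r(x_0+zDP)\,P^{-1}\gamma D^{-1},\qquad\gamma^{-1}=1+\mu\min(u,1-u).$$

These fields are uniformly bounded and uniformly Lipschitz. For each $u\in(0,1)$ they converge to $F(ze_1)e_2^\top$. By Grönwall's inequality and dominated convergence, their flows converge to $S_{12}[F]$.

Since $D=I$ at both ends, Step 1 gives $S_{12}[F]\in\mathcal G$. Rescaling $\xi$ gives all multiples of $F$. Conjugating by signed channel permutations of determinant one gives all pairs $a\ne b$. This proves the claim.

**Step 3: linear maps between tokens.** Difference quotients show that $y\mapsto J(x_0,v,\xi)y$ lies in $\mathcal F$ when $v\xi=0$. For distinct channels $a,b,b'$ and linear $J$,

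$$S_{bb'}[-J]\circ S_{ab}[-F]\circ S_{bb'}[J]\circ S_{ab}[F]=S_{ab'}[J\circ F].\tag{8}$$

Thus $\mathcal F$ is closed under left multiplication by its linear elements, and Assumption 2 gives $\mathcal A\subset\mathcal F$. This supplies the generators of $\mathcal L$ with $a\ne b$. A generator with $a=b$ is the commutator of two of these, passing through another channel of token $j$. Hence $\mathcal L\subset\mathcal G$.

**Step 4: all shears.** Fix a class $\alpha$. By Assumption 2, some $J(x_0,v,\xi)$ with $v\xi=0$ has a nonzero entry $(i,j)$ with $i,j\in\alpha$. For the corresponding $F$, the function $\sigma(t)=F(te_j)_i$ is bounded and nonconstant, so it is not a polynomial.

Conjugate $S_{ab}[sF]$ by the element of $\mathcal L$ that, in every token except $j$, multiplies channel $a$ by $\epsilon$ and a third channel by $1/\epsilon$. Letting $\epsilon\to0$ and then applying (8) with $J=E_{ii}$ gives $y\mapsto\sigma(y_j)e_i$ in $\mathcal F$.

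Now let $0\ne\omega\in E_\alpha$, and let $\zeta$ be a linear form in $x_{\preceq\alpha}$ with $\zeta(\omega)=0$ and $\zeta|_{E_\alpha}\ne0$. As $\dim E_\alpha\ge3$, some $M\in\mathcal L$ sends $\omega$ to the unit vector of entry $(i,2)$ and satisfies $(Mx)_{j1}=\zeta(x)$. Conjugation by $M$ and by translations shows that

$$x\mapsto x+s\,\sigma(\zeta(x)+\theta)\,\omega$$

lies in $\mathcal G$ for all $s,\theta\in\mathbb R$. Taking limits removes the condition $\zeta|_{E_\alpha}\ne0$.

For fixed $\omega$, composing these maps adds their increments. By [13], for any continuous nonpolynomial $\sigma$, the functions $\sigma(\zeta(\cdot)+\theta)$ span a locally uniformly dense subspace of the continuous functions on a finite-dimensional vector space. Applying this on $E_{\preceq\alpha}/\mathbb R\omega$ gives every shear. ∎

### A.3 Placing the Tokens

Choose finitely many disjoint compact intervals in $\mathbb R$. Their $dh$-fold products are called *cells*. Pick one point in each interval, and let $S$ be the resulting product set. Write $[x]\in S$ for the representative of the cell containing $x$.

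**Lemma 2.** *For every adapted $y:S\to E$ and $\eta>0$, some $g\in\Gamma$ satisfies $|g(x)-y([x])|\le\eta$ on all cells.*

*Proof.* In each class $\alpha$, select two scalar coordinates $z^1_\alpha,z^2_\alpha$. Perturb $y$ by at most $\eta/2$, keeping it adapted, so that distinct values of $[x]_{\preceq\alpha}$ give distinct $z^2_\alpha$-coordinates of $y$.

First add to $z^1_\alpha$ a smooth function of the other coordinates of $x_\alpha$. Choose it constant on their cells, with widely separated values. Distinct cells of $E_\alpha$ then have disjoint $z^1_\alpha$-ranges. Do this in every class. Next dilate until all points have norm below $\eta/2$ and below a third of the smallest gap created by the perturbation.

Now process each class before all classes below it. When $\alpha$ is processed, the coordinates $z^1_{\alpha'}$ with $\alpha'\preceq\alpha$ determine $[x]_{\preceq\alpha}$. Shears depending on these coordinates can therefore add the required entries of $y_\alpha$ to every coordinate of $x_\alpha$ except $z^1_\alpha$. After this, $z^2_\alpha$ determines $[x]_{\preceq\alpha}$, so one more shear adds the remaining entry.

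Each function used is prescribed to be constant on finitely many disjoint compact sets, and so has a smooth extension. ∎

Put $\mathcal C_k=\operatorname{conv}\{f^k\circ g:g\in\Gamma\}$. Its elements are smooth and bounded, and their $\alpha$-components depend only on $x_{\preceq\alpha}$.

**Lemma 3.** *Let $q$ be continuous on a cube $Q=[-R',R']^{d\times h}$. Suppose that (5), with $q$ in place of $\ell[\psi]$, holds for every finite $S\subset Q$. Then $q$ is a uniform limit on $Q$ of functions in $\mathbb R\mathbf d+\sum_k\tau_k\mathcal C_k$.*

*Proof.* Fix $\eta\in(0,1)$ and an integer $m\ge2$. Choose $\rho\le R'$ so that $q$ varies by at most $\eta$ on subcubes of side $\rho$. For $j=0,\dots,m-1$, remove from $[-R',R']$ the open intervals of length $\rho/m$ centred on $(j/m+\mathbb Z)\rho$. The remaining intervals define cells and a product set $S_j$. Each point of $Q$ lies outside the cells for at most $dh$ values of $j$.

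Approximate $q$ on $S_j$ within $\eta$ using (5). Replace each of the finitely many adapted maps involved by an element of $\Gamma$, using Lemma 2. This gives a function in $\mathbb R\mathbf d+\sum_k\tau_k\mathcal C_k$ with error at most $3\eta$ on the cells.

Its coefficient of $\mathbf d$ is bounded in terms of $\sup|q|$ and $\sum_k\tau_k\sup|f^k|$, because it approximates $q$ on $S_j$. Its error on all of $Q$ is therefore at most a constant $C$ independent of $j$, $m$ and $\eta$. Averaging over $j$ gives error at most $3\eta+Cdh/m$. ∎

### A.4 Tracking a Path of Targets

**Lemma 4.** *For a smooth adapted field $W$, the uniform distance on a cube $Q$ centred at the origin from $W$ to the span of the shear fields is at most $C_Q\sup_Q|\operatorname{Div}W|$.*

*Proof.* Treat each class separately, with the lower classes as parameters. Let $z_j$ be the coordinates of $E_\alpha$, let $W_j$ be the components of $W_\alpha$, and put $P_j=\int_0^{z_1}W_j\,dz_1$. Then

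$$W_\alpha=W_1\big|_{z_1=0}\,e_1+\sum_{j\ge2}\big(\partial_1P_j\,e_j-\partial_jP_j\,e_1\big)+e_1\int_0^{z_1}(\operatorname{Div}W)_\alpha\,dz_1 .$$

The first term is a shear field, and the last obeys the stated bound. Approximate each $P_j$ in $C^1(Q)$ by a trigonometric polynomial in $x_{\preceq\alpha}$. A term $\cos(\zeta(x)+\theta)$ contributes $-\sin(\zeta(x)+\theta)(\zeta_1e_j-\zeta_je_1)$, which is a shear field. ∎

An *impulsive flow* of block $r$ and duration $\tau>0$ is a finite composition of elements of $\Gamma$ and uncontrolled flows $e^{sr}$ whose times $s>0$ sum to $\tau$. By Lemma 1, it is a limit of controlled flows of duration $\tau$. Indeed, we realise each element of $\Gamma$ in a short window and shorten the uncontrolled intervals by the same total amount.

**Lemma 5.** *Let $\Theta_t$, $0\le t\le\tau$, be a smooth family of targets with velocity $X_t$.*

*(i) If $\operatorname{Div}X_t=0$ for all $t$, then $\Theta_\tau\circ\Theta_0^{-1}$ is a limit of elements of $\Gamma$.*

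*(ii) If every $\operatorname{Div}X_t$ is a limit of functions in $\mathbb R\mathbf d+\mathcal C_k$, then $\Theta_\tau\circ\Theta_0^{-1}$ is a limit of impulsive flows of block $r^k$ and duration $\tau$.*

*Proof.* Fix a compact set, and a cube $Q$ centred at the origin that contains the unit neighbourhood of its trajectories under $X_t$. Write $r=r^k$. For $g\in\Gamma$, the field $Y_g=(Dg)^{-1}\,r\circ g$ has flow $g^{-1}\circ e^{tr}\circ g$. By (7), $\operatorname{Div}Y_g=f^k\circ g$.

In case (ii), Lemma 4 therefore approximates $X_t$ on $Q$, within any $\eta>0$, by a field

$$Y(x)=\sum_i\lambda_iY_{g_i}(x)+\beta x+\sum_jW_j(x),$$

where the $\lambda_i$ are convex weights and the $W_j$ are shear fields. By continuity in $t$, finitely many such fields approximate all the $X_t$ within $2\eta$.

Composing the time-$\delta$ flows of the summands of $Y$ gives an impulsive flow of duration $\delta$. On $Q$ it equals $x+\delta Y(x)+O(\delta^2)$. Use these maps as successive steps of an Euler scheme. If $L$ is a Lipschitz constant for all $X_t$ on $Q$, the errors satisfy

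$$\epsilon_{n+1}\le(1+L\delta)\epsilon_n+2\eta\delta+O(\delta^2)$$

as long as $\epsilon_n\le1$. Letting $\delta\to0$ and then $\eta\to0$ proves (ii). For (i), use the same argument with only the shear fields. ∎

**Lemma 6.** *Every target $\chi$ with $\ell[\chi]=0$ is a limit of elements of $\Gamma$.*

*Proof.* The maps $\chi_s(x)=(\chi(sx)-\chi(0))/s$ extend to a smooth family of targets on $0\le s\le1$, with $\chi_0=D\chi(0)\in\mathcal L$ and $\ell[\chi_s]=0$. By (7), Lemma 5(i) applies. Finally, $\chi_1$ differs from $\chi$ by a translation. ∎

### A.5 Sufficiency

Let $\lambda=(\lambda_\alpha(x_{\preceq\alpha}))_\alpha$ be smooth and bounded. Define $\Xi[\lambda]$ by replacing one chosen coordinate $z_\alpha$ of each class by $\int_0^{z_\alpha}e^{\lambda_\alpha}\,dz_\alpha$, with all other input coordinates held fixed in the integral. This map can be inverted from the lowest classes upward, and it is a target with $\ell[\Xi[\lambda]]=\lambda$. Its restriction to $K$ depends continuously on $\lambda|_K$ in the uniform norm.

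Assume (c), and write $\ell=\ell[\psi]$. By (7), $\psi=\chi\circ\Xi[\ell]$ for a target $\chi$ with $\ell[\chi]=0$. By Lemma 3, there is

$$\tilde\ell=\beta\mathbf d+\sum_k\tau_kq_k,\qquad q_k\in\mathcal C_k,$$

arbitrarily close to $\ell$ on $K$. It suffices to reach $\chi\circ\Xi[\tilde\ell]$.

Let $\lambda_0=0$, and let $\partial_t\lambda_t=\beta\mathbf d/T+q_k$ during the $k$-th block. The path $\Theta_t=\Xi[\lambda_t]$ joins the identity to $\Xi[\tilde\ell]$. During the $k$-th block, its velocity satisfies

$$\operatorname{Div}X_t=\beta\mathbf d/T+q_k\circ\Theta_t^{-1}.$$

Since $\Theta_t^{-1}$ is adapted, the restriction of this function to any finite $S\subset E$ lies in $\mathbb R\mathbf d+C_k(S)$. Lemma 3, applied to the single block $r^k$ with unit duration, verifies the hypothesis of Lemma 5(ii).

Thus $\Xi[\tilde\ell]$ is a limit of compositions of impulsive flows of $r^1,\dots,r^N$ with durations $\tau_1,\dots,\tau_N$. By Lemma 6, an approximation of $\chi$ can be appended to the last of these. This proves (a).

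### A.6 Binary Rank-One Controls

The next lemma uses the averaging argument of [16, Theorem 2]. It proves (a) ⇒ (b), and the reverse implication is immediate.

**Lemma 7.** *A flow of (1) whose control entries are bounded by $M>0$ is a limit of flows with binary rank-one controls of gain $h^2M$.*

*Proof.* The identity

$$e_ae_b^\top=\tfrac14\big(\mathbf 1+(2e_a-\mathbf 1)\big)\big(\mathbf 1+(2e_b-\mathbf 1)\big)^\top$$

shows that $\pm e_ae_b^\top$ lies in the convex hull of the rank-one sign matrices. Hence $(A_t,B_t)$ lies in the convex hull of the binary rank-one values of gain $h^2M$.

On each interval of a partition of mesh $\delta$, choose a binary rank-one control with the same average as $(A_t,B_t)$. The primitive of the difference between the two controls is uniformly $O(\delta)$. Trajectories starting in a compact set are uniformly Lipschitz in time. Integration by parts and Grönwall's inequality then give an $O(\delta)$ error in the flow. ∎

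## Appendix B: Proof of Proposition 1

LayerNorm with a positive stabiliser is smooth and bounded, with bounded derivative. The block is a smooth function of its output and respects the mask. This gives Assumption 1.

For Assumption 2, first take a special choice of weights. Use unit gain and zero bias in LayerNorm, and let $\nu(x_i)$ be the first coordinate of $\mathrm{LN}(x_i)$. Set the query and key weights to zero. Let attention write the masked average of the $\nu(x_j)$ into channel 1, and let the MLP write $\mathrm{GELU}(\nu(x_i))$ into channel 2.

Since $\partial_3\nu(0)\ne0$, the matrix $J(0,e_3^\top,e_1)$ has nonzero entries exactly on the mask. The matrix $J(x,e_3^\top,e_2)$ is diagonal, with entries $\mathrm{GELU}'(\nu(x_i))\,\partial_3\nu(x_i)$. This continuous function of $x_i$ is nonzero at the origin and tends to zero along the ray through $e_1-e_2$. We can therefore choose $x$ so that the $d$ diagonal entries are distinct and nonzero.

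Polynomials without constant term in this diagonal matrix give every $E_{ii}$. Multiplying the first matrix by these on both sides gives $E_{ij}$ for each edge of the mask. Products along paths give all of $\mathcal A$.

Choose finitely many products of the two matrices that form a basis of $\mathcal A$. With the evaluation points fixed, the determinant of these products is a real-analytic function of the weights. It is nonzero at the special weights, so its zero set has measure zero. ∎
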